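\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}

\begin{document}
\title[Remote Factories in Ramified Allocation]{On Remote Factories in the Ramified Optimal Allocation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q22, 91B32; Secondary 90B80}
\keywords{ramified transportation, allocation problem, assignment map, critical dimension, Kirszbraun's theorem}

\begin{abstract}
In the ramified optimal allocation problem of Xia and Xu, households in $\R^m$ are supplied from given factories, and moving a mass $w$ costs $w^\alpha$ per unit length, with $0\le\alpha<1$. This paper asks whether a factory must be idle when every household is far closer to some other factory. The answer depends on the dimension. For $1/2\le\alpha<1$ and $m\ge C_0/(1-\alpha)$, where $C_0$ is a large absolute constant, we construct economies in which each household has a factory arbitrarily close to her, yet the unique optimal assignment serves everybody from one factory at distance about one. For every $\alpha$ and $m\le\max\{3,2/(1-\alpha)\}$, we prove that a ratio of distances depending only on $\alpha$ and $m$ forces a factory to be idle. For $\alpha\ge1/2$ the critical dimension therefore has order $1/(1-\alpha)$. When there are only two factories, any ratio above one suffices in every dimension.
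\end{abstract}

\maketitle

\section{Introduction}

A planner who distributes a commodity would like to know, before designing a transport network, which factories can be left out of consideration. If production is unconstrained and transport cost is linear in quantity, distances settle the matter, since each household buys from a nearest factory. In ramified transportation, which goes back to Gilbert \cite{gilbert}, Xia \cite{xia} and Maddalena, Solimini and Morel \cite{msm}, moving a mass $w$ costs $w^\alpha$ per unit length with $0\le\alpha<1$. A household may then pass over a nearby factory in order to share a line with others. A general account of the theory is given by Bernot, Caselles and Morel \cite{book}.

The corresponding allocation problem in $\R^m$ was introduced by Xia and Xu \cite{XX}. They reduced it to the choice of an assignment map from households to factories, and found two kinds of geometric restrictions on optimal maps. Their marginal analysis bounds the ratio between a household's distance to her supplier and her distance to any other factory. This bound deteriorates as her share of the supplier's output decreases. Their projectional analysis does not involve demands. It shows that a factory is idle if, along some line, each household is closer to another factory by a sufficient margin. The margin is proportional to the width of the whole economy around that line, with a constant whose derivation requires $(m-1)(1-\alpha)<1$. More recently, Xia and Xu \cite{payoff} allowed the planner to choose which demand to serve, and Pegon and Petrache \cite{PP} obtained estimates uniform in the number of factories for Ahlfors regular demand of full dimension, when $m(1-\alpha)<1$.

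In this paper we study how far such exclusion rules can be taken. Call the \textit{remoteness} of an active factory the smallest ratio, over its clients, of the distance to this factory to the distance to the nearest other one. A bound on remoteness is a rule for closing factories that needs no information on demands, no preferred line and no additive margin. To our knowledge, the only earlier bound of this kind for general economies is $\ell^{1-\alpha}/\alpha$ for $\ell$ households, which follows from \cite{XX}. Section 2 states the problem of whether the dependence on $\ell$ can be removed.

In Section 3, we compare the costs of different sources by means of Kirszbraun's extension theorem. It follows that with two factories the remoteness is at most one, for every $\alpha$ and $m$. The same argument removes the dimension from the comparison that underlies projectional analysis. One might therefore expect a bound on remoteness for any number of factories.

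Our main result, proved in Section 4, is that no such bound exists when $1/2\le\alpha<1$ and $m\ge C_0/(1-\alpha)$. For arbitrarily large $\ell$, we place $\ell$ households of equal demand at distance about one from a central factory, and give each of them a local factory within distance $2\ell^{-c_0(1-\alpha)}$. The unique optimal assignment closes all the local factories. Here $C_0$ and $c_0$ are positive absolute constants. In this range the bound from marginal analysis is thus of the right polynomial order, up to an absolute factor in the exponent. The households form a hierarchy of clusters. Hierarchical optimal trees were constructed in the plane by Paolini, Stepanov and Teplitskaya \cite{PST} for $\alpha=0$, using rapidly shrinking scales. In our example consecutive scales are almost equal, and we never identify the optimal tree.

In Section 5, we show that the dimension in this example has the right order. For every $\alpha\in[0,1)$, remoteness is bounded in terms of $\alpha$ and $m$ if $m\le2/(1-\alpha)$. It is also bounded if $m\le3$, or if $\alpha\le m^{-m}$. We do not decide whether it is unbounded in high dimension for $0<\alpha<1/2$.

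\section{Remoteness in the Ramified Allocation Problem}

In this section we recall the model and state the problem. Results of \cite{XX} are numbered as in its arXiv version.

\subsection{Ramified Transportation}

Let $\mathbf a$ and $\mathbf b$ be finitely supported measures on $\R^m$ of equal mass $\m(\mathbf a)=\m(\mathbf b)$. A \textit{transport path} from $\mathbf a$ to $\mathbf b$ is a finite directed graph $G$, with straight edges $e$ and weights $w(e)>0$, whose net inflow at each point is given by $\mathbf b-\mathbf a$. For $\alpha\in[0,1)$ its cost is
\[
\mathbf M_\alpha(G)=\sum_e w(e)^\alpha\,\mathrm{length}(e),
\]
and $d_\alpha(\mathbf a,\mathbf b)$ is the least cost. Merging overlapping edges and removing cycles do not increase the cost \cite[Proposition 2.1]{xia}, so competitors may have both. Projection onto a convex set does not increase it either. Hence $d_\alpha$ is unchanged when the ambient space is enlarged, or is restricted to a convex set containing the data.

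We write
\[
f(\mathbf c,P):=d_\alpha\big(\m(\mathbf c)\delta_P,\mathbf c\big)
\]
for the cost of serving $\mathbf c=\sum_jc_j\delta_{z_j}$ from a single source $P$. A finite set $A$ is identified with its counting measure, of mass $|A|$, and $f(\emptyset,P)=0$. The cost $f(\mathbf c,P)$ is attained by a tree directed away from $P$. Let $\gamma_j$ be the \textit{route} from $P$ to $z_j$ in this tree, and let $\theta(p)$ be the total mass of the routes through $p$. The cost of a part $E$ of the tree is
\begin{equation}\label{routes}
\int_E\theta^\alpha\,ds=\sum_jc_j\int_{\gamma_j\cap E}\theta^{\alpha-1}\,ds .
\end{equation}
This is the identity behind the landscape function of Santambrogio \cite{santa}.

\subsection{Assignment Maps and Remoteness}

An \textit{economy} consists of $k\ge2$ factories at distinct points $x_i$ and $\ell$ households at points $y_j$ with demands $n_j>0$. An \textit{assignment map} $S$ sends each household to a factory. Its cost is
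\[
\mathbf E_\alpha(S)=\sum_if(\mathbf b_i,x_i),\qquad \mathbf b_i=\sum_{S(j)=i}n_j\delta_{y_j},
\]
and $S$ is \textit{optimal} if it minimizes $\mathbf E_\alpha$. By \cite[Theorem 1]{XX}, the minimum equals the least cost of a transport path to $\sum_jn_j\delta_{y_j}$ from any measure supported on the factories. Optimality is preserved when all lengths, or all demands, are multiplied by a constant. The households in $S^{-1}(i)$ are the \textit{clients} of factory $i$. The factory is \textit{active} if it has a client and \textit{idle} otherwise.

\begin{definition}
The remoteness of an active factory $i$ under $S$ is
\[
\Lambda(S,i):=\min_{j\in S^{-1}(i)}\frac{\|y_j-x_i\|}{\min_{s\ne i}\|y_j-x_s\|}\in[0,\infty].
\]
Let $\Lambda_\alpha(m)$ be its supremum over all economies in $\R^m$, all optimal assignment maps and all active factories.
\end{definition}

For $\alpha\in(0,1)$ and optimal $S$, \cite[Theorem 2]{XX} states that every client $j$ of factory $i$ satisfies
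\[
\min_{s\neq i}\|y_j-x_s\|\ge\big(u^\alpha-(u-1)^\alpha\big)\|y_j-x_i\|,\qquad u=\m(\mathbf b_i)/n_j .
\]
The client of largest demand has $u\le\ell$, and $u^\alpha-(u-1)^\alpha\ge\alpha u^{\alpha-1}$. Therefore
\begin{equation}\label{known}
\Lambda(S,i)\le \ell^{1-\alpha}/\alpha .
\end{equation}

\begin{problem}\label{problem}
For which $\alpha$ and $m$ is $\Lambda_\alpha(m)$ finite?
\end{problem}

\section{Comparison of Sources via Contractions}

In this section we prove two lower bounds for $f$. Both use the theorem of Kirszbraun \cite{kirsz}: a $1$-Lipschitz map from a subset of a Euclidean space into another Euclidean space has a $1$-Lipschitz extension to the whole space. If we apply a map to the vertices of a transport path and keep the weights, we get a transport path between the image measures. Contractions have been used in this way to compare Steiner trees, for instance by Rubinstein and Weng \cite{RW}.

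\begin{lemma}\label{collapse}
Let $\alpha\in[0,1)$ and $\sigma\ge0$. If $\|P-z\|\ge\|Q-z\|+\sigma$ for every $z$ in the support of $\mathbf c\neq0$, then
\[
f(\mathbf c,P)\ge f(\mathbf c,Q)+\sigma\,\m(\mathbf c)^\alpha .
\]
\end{lemma}

\begin{proof}
Let $U$ be the closed ball of radius $\sigma$ about $P$. For $p\in U$ and $z$ in the support of $\mathbf c$, we have $\|Q-z\|\le\|p-z\|$. So the map which sends $U$ to $Q$ and fixes the support of $\mathbf c$ is well defined and $1$-Lipschitz. Extend it to $\R^m$.

Take an optimal tree from $P$, subdivide its edges where they meet $\partial U$, and apply the map. The result serves $\mathbf c$ from $Q$. The edges in $U$ collapse and no other edge gets longer. Each route had length at least $\sigma$ in $U$, and $\theta\le\m(\mathbf c)$. By (\ref{routes}), the collapsed edges cost at least $\sigma\,\m(\mathbf c)^\alpha$.
\end{proof}

\begin{theorem}\label{two}
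Let $\alpha\in[0,1)$, let $S$ be an optimal assignment map, and let factory $i$ be active. For each $s\ne i$, some client $j$ of factory $i$ satisfies $\|y_j-x_i\|\le\|y_j-x_s\|$. In particular, $\Lambda(S,i)\le1$ when $k=2$.
\end{theorem}

\begin{proof}
Otherwise Lemma \ref{collapse} gives $f(\mathbf b_i,x_s)<f(\mathbf b_i,x_i)$. Since $f(\cdot,x_s)$ is subadditive, handing all clients of $i$ to $s$ lowers $\mathbf E_\alpha$.
\end{proof}

A single household midway between two factories shows that the bound $1$ is attained.

\begin{remark}
In \cite[Lemma 5.1]{XX}, the points $P,Q$ and the support of $\mathbf c$ lie within distance $R$ of a line with coordinate $\pi$, and a level $\pi=t_1$ separates $P$ from the support. Every point $z$ of the support then satisfies
\[
\|P-z\|-\|Q-z\|\ge|\pi(P)-t_1|-2R-|\pi(Q)-t_1| .
\]
Whenever the right side is nonnegative, Lemma \ref{collapse} gives the conclusion of that lemma for all $\alpha$ and $m$, with $2$ in place of the constant $1+\sqrt{m-1}/(2^{1-(m-1)(1-\alpha)}-1)$.
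\end{remark}

The second bound says that for $\alpha\ge1/2$, groups of households lying in orthogonal directions gain nothing from sharing a network. It is a global form of the familiar fact that optimal branches meet at a right angle when $\alpha=1/2$ (see \cite{xia,book}).

\begin{lemma}\label{decouple}
Let $\alpha\in[1/2,1)$, let $A$ be the disjoint union of finite sets $A_1,\dots,A_r$, and let $x$ be a point. Suppose that $\Phi_1,\dots,\Phi_r$ map $A\cup\{x\}$ into Euclidean spaces, that $\Phi_i$ is injective on $A_i$, and that
\begin{equation}\label{lip}
\sum_i\|\Phi_i(z)-\Phi_i(z')\|^2\le\|z-z'\|^2\quad\text{for all }z,z'\in A\cup\{x\}.
\end{equation}
Then $f(A,x)\ge\sum_if\big(\Phi_i(A_i),\Phi_i(x)\big)$.
\end{lemma}

\begin{proof}
Extend $(\Phi_1,\dots,\Phi_r)$ so that (\ref{lip}) holds everywhere, and take an optimal tree from $x$ to $A$. For an edge $e$ with endpoints $e^\pm$, let $w_i(e)$ be the number of routes to $A_i$ that use $e$. The image of the tree under $\Phi_i$, with weights $w_i$, serves $\Phi_i(A_i)$ from $\Phi_i(x)$. By the Cauchy--Schwarz inequality and $2\alpha\ge1$,
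\[
\sum_iw_i(e)^\alpha\|\Phi_i(e^+)-\Phi_i(e^-)\|
\le\Big(\sum_iw_i(e)^{2\alpha}\Big)^{1/2}\mathrm{length}(e)
\le w(e)^\alpha\,\mathrm{length}(e).
\]
Summing over $e$ completes the proof.
\end{proof}

\section{An Economy Served by a Remote Factory}

Theorem \ref{two} closes a factory that is beaten at all its clients by one competitor. In this section we show that a factory can survive when each client has a different, much closer competitor.

The households will form nested clusters. A cluster of level $h$ has a hub at distance about $R_h$ from all its members, and hence from their local factories. The hub of the next level is displaced from it by only about $R_h/30$, in an almost orthogonal direction. It is then cheaper to supply a hub from the next hub than from a local factory. The difficulty is that the upper levels carry a vanishing fraction of the total cost, so approximate estimates of that cost cannot decide which factories are used. We avoid such estimates by keeping, at each level, a subset of households with the least average cost.

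Throughout the section, $\alpha\in[1/2,1)$. Fix the absolute constants
\[
\tau=\frac1{30},\qquad q=\sqrt{1+\tau^2},\qquad \eta=\frac{\tau}{2000},\qquad \zeta=\frac{\eta^2}{2},\qquad \varepsilon=\frac{\zeta\tau^2}{2},
\]
and let $s$ be the least integer with $q^{-s}\le\varepsilon/10$. Put $R_h=q^h$ and $N=\lceil1000^{1/(1-\alpha)}\rceil$, so that
\begin{equation}\label{N}
1000\le N^{1-\alpha}\le2000 .
\end{equation}
The households will lie in $\R^d$, where
\begin{equation}\label{dim}
d\ge8\varepsilon^{-2}(2s+5)\log N .
\end{equation}

We first need to place copies of a cluster almost orthogonally. The argument is the random one of Johnson and Lindenstrauss \cite{JL}. As in the embedding theorem of Assouad \cite{assouad}, the dimension stays fixed because only boundedly many scales matter at a time.

\begin{lemma}\label{rotate}
Let $B$ be a subset of the closed unit ball of $\R^d$ that is covered by $N^s$ balls of radius $\varepsilon/10$. Then there are orthogonal maps $O_1,\dots,O_N$ and unit vectors $u_1,\dots,u_N,v$ such that $|\langle z,z'\rangle|\le\varepsilon$ whenever $z$ and $z'$ belong to different members of the list
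\[
O_1B,\ \dots,\ O_NB,\ \{u_1\},\ \dots,\ \{u_N\},\ \{v\}.
\]
\end{lemma}

\begin{proof}
Choose $B'\subseteq B$ with $|B'|\le N^s$ such that every point of $B$ is within $\varepsilon/5$ of $B'$. Choose the maps and vectors independently and uniformly. With $B'$ in place of $B$, the list contains at most $N^{s+2}$ points. By the estimate for spherical caps \cite[Lemma 2.2]{ball}, two points from different members satisfy $|\langle z,z'\rangle|>\varepsilon/2$ with probability at most $2e^{-d\varepsilon^2/8}$. Since $N^{2s+4}e^{-d\varepsilon^2/8}<1$ by (\ref{dim}), some choice has no such pair. Passing from $B'$ to $B$ changes an inner product by at most $2\varepsilon/5$.
\end{proof}

The next proposition constructs the clusters, each with its hub at the origin.

\begin{proposition}\label{clusters}
There are nonempty finite sets $B_0,B_1,\dots$ in $\R^d$ such that, with $M_h=|B_h|$ and $a_h=f(B_h,0)/M_h$, we have $M_0=a_0=1$ and, for all $h\ge0$,
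\begin{enumerate}
\item[(a)] $(1-\zeta)R_h^2\le\|y\|^2\le R_h^2$ for every $y\in B_h$;
\item[(b)] $f(A,0)\ge a_h|A|$ for every $A\subseteq B_h$;
\item[(c)] $B_{h+1}$ is contained in a union of $N$ congruent copies of $B_h$ whose mutual distances are at least $\sqrt2R_h$;
\item[(d)] $a_{h+1}\le a_h+2\tau R_h(NM_h)^{\alpha-1}$ and $(M_{h+1}/M_h)^{1-\alpha}\ge4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $B_0$ consist of one unit vector. Suppose that $B_0,\dots,B_h$ have been constructed, and change the unit of length so that $R_h=1$. If $h\ge s$, then (a) and (c) show that $B_h$ is covered by $N^s$ balls of radius $q^{-s}$. If $h<s$, it has at most $N^s$ points. So Lemma \ref{rotate} applies to $B_h$. Put
\[
Y_i=O_iB_h+\eta u_i,\qquad Y=\bigcup_{i=1}^NY_i,\qquad t=\sqrt{\tau^2-\eta^2-\varepsilon}.
\]

We begin with the geometry of $Y$. Let $z=O_iy+\eta u_i\in Y_i$. Then $\|z\|^2$ differs from $\|y\|^2+\eta^2$ by at most $\varepsilon$. As $\eta^2-\zeta\ge3\varepsilon$, it follows that
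\begin{equation}\label{norm}
1+2\varepsilon\le\|z\|^2\le q^2 .
\end{equation}
For $z'\in Y_{i'}$ with $i'\neq i$ we have $|\langle z,z'\rangle|\le(1+\eta)^2\varepsilon\le2\varepsilon$, and hence
\begin{equation}\label{apart}
\|z-z'\|^2\ge2 .
\end{equation}
Next, $\|z+tv\|^2$ differs from $\|y\|^2+\eta^2+t^2=\|y\|^2+\tau^2-\varepsilon$ by at most $2\eta\varepsilon+2t(1+\eta)\varepsilon\le\varepsilon$. Since $2\varepsilon=\zeta\tau^2$, this gives
\begin{equation}\label{newnorm}
(1-\zeta)q^2\le\|z+tv\|^2\le q^2 .
\end{equation}
Also $\|z+tv\|^2-\|z\|^2\ge t^2-\varepsilon\ge3\tau^2/4$, while $\|z+tv\|+\|z\|\le2q\le3$. Thus
\begin{equation}\label{gap}
\|z+tv\|\ge\|z\|+\tau^2/4 .
\end{equation}

We now estimate costs from the source $-tv$. Define $\Phi_i(O_iy+\eta u_i)=y$ on $Y_i$, and $\Phi_i=0$ on the rest of $Y\cup\{0\}$. By (\ref{norm}) and (\ref{apart}), these maps satisfy (\ref{lip}). Lemma \ref{decouple} and (b) give $f(A,0)\ge a_h|A|$ for all $A\subseteq Y$. By (\ref{gap}) and Lemma \ref{collapse},
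\begin{equation}\label{lower}
f(A,-tv)\ge a_h|A|+\frac{\tau^2}{4}|A|^\alpha\qquad\text{for all }A\subseteq Y .
\end{equation}
On the other hand, we can serve $Y$ by sending the mass $NM_h$ from $-tv$ to $0$, then $M_h$ to each $\eta u_i$, and then using copies of an optimal tree for $B_h$. Since $\eta N^{1-\alpha}\le\tau$,
\begin{equation}\label{upper}
f(Y,-tv)\le t(NM_h)^\alpha+N\eta M_h^\alpha+a_hNM_h\le a_hNM_h+2\tau(NM_h)^\alpha .
\end{equation}

Let $A^*$ minimize $f(A,-tv)/|A|$ among the nonempty subsets of $Y$, and set $B_{h+1}=A^*+tv$. Then (b) holds for $h+1$ by the choice of $A^*$, while (a) and (c) follow from (\ref{newnorm}) and (\ref{apart}). By (\ref{lower}) and (\ref{upper}),
\[
a_h+\frac{\tau^2}{4}M_{h+1}^{\alpha-1}\le a_{h+1}\le a_h+2\tau(NM_h)^{\alpha-1}.
\]
Hence $(M_{h+1}/M_h)^{1-\alpha}\ge\tau N^{1-\alpha}/8>4$. Restoring the unit of length gives (d).
\end{proof}

By (d), the numbers $R_h(NM_h)^{\alpha-1}$ are at least halved at each step. Therefore
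\begin{equation}\label{tail}
a_H-a_h\le4\tau R_h(NM_h)^{\alpha-1}\quad\text{for }h\le H,\qquad\text{and in particular } a_H<2 .
\end{equation}

We now regard $\R^d$ as a coordinate hyperplane of $\R^{d+1}$ and put a local factory at height $2$ above each household. The key step is that no local factory can match the average cost $a_H$, whichever households it serves.

\begin{proposition}\label{local}
Let $H\ge1$, $y^*\in B_H$ and $x=(y^*,2)\in\R^{d+1}$. Then $f(A,x)>a_H|A|$ for every nonempty $A\subseteq B_H$.
\end{proposition}

\begin{proof}
If $A=\{y^*\}$, then $f(A,x)=2>a_H$. Assume from now on that $A$ contains another point.

Applying (c) from level $H$ downwards, we find sets $\{y^*\}=K_0\subseteq K_1\subseteq\dots\subseteq K_H=B_H$ with the following property. The set $K_{h+1}$ is the union of $K_h$ and at most $N-1$ further sets, which we call the \textit{blocks of level $h$}. These blocks and $K_h$ are congruent to subsets of $B_h$, and their mutual distances are at least $\sqrt2R_h$. Let $\ell_h\le NM_h$ be the number of points of $A$ in the blocks of level $h$. Choose a level $g$ at which
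\[
\Gamma:=\max_{0\le h<H}R_h\ell_h^\alpha>0
\]
is attained. We claim that
\begin{equation}\label{gain}
f(A,x)\ge2\,|A\cap\{y^*\}|+\sum_{h<H}a_h\ell_h+(\sqrt2-1)\Gamma .
\end{equation}

To prove this, we define three kinds of maps on $B_H\cup\{x\}$. For each block $Z$ of level $h$, let $\Phi_Z$ embed $Z$ isometrically in $B_h$ and vanish outside $Z$. Let $\varphi=\max\{R_g-R_h,0\}$ on the blocks of level $h$, and $\varphi(y^*)=\varphi(x)=R_g$. Let $\chi$ be the last coordinate.

Taken together, these maps satisfy (\ref{lip}). For two points of one block there is equality. For points in different blocks, of levels $h'\le h$, the left side of (\ref{lip}) is at most
\[
R_h^2+R_{h'}^2+(R_h-R_{h'})^2\le2R_h^2 ,
\]
and the right side is at least $2R_h^2$. For $y^*$ and a point in a block of level $h$, the same holds with $0$ in place of $R_{h'}$. Replacing $y^*$ by $x$ adds $4$ to both sides, and for the pair $x,y^*$ both sides equal $4$.

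Apply Lemma \ref{decouple} to the following partition of $A$. The set $A\cap\{y^*\}$ is given the map $\chi$ and contributes $2|A\cap\{y^*\}|$. For each block $Z$ of level $h\ne g$, the set $A\cap Z$ is given the map $\Phi_Z$ and contributes at least $a_h|A\cap Z|$, by (b). The remaining $\ell_g$ points form one set, which is given the map
\[
\big((\Phi_Z)_{Z\text{ of level }g},\ \varphi\big).
\]
This map sends $x$ to $P=(0,R_g)$. It sends the $\ell_g$ points to a set $A'$ of points $(z,0)$ with $\|z\|\le R_g$. For such points,
\[
\sqrt{\|z\|^2+R_g^2}-\|z\|\ge(\sqrt2-1)R_g .
\]
So Lemma \ref{collapse} gives $f(A',P)\ge f(A',0)+(\sqrt2-1)\Gamma$. The images of different blocks lie in orthogonal subspaces. Lemma \ref{decouple}, applied to the projections onto these subspaces, and (b) give $f(A',0)\ge a_g\ell_g$. This proves (\ref{gain}).

It remains to check that the last term of (\ref{gain}) pays for raising each $a_h$ to $a_H$. By (\ref{tail}),
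\[
\sum_{h<H}(a_H-a_h)\ell_h\le4\tau\sum_{h<H}T_h,\qquad T_h:=R_h\ell_h^\alpha\Big(\frac{\ell_h}{NM_h}\Big)^{1-\alpha}.
\]
Put $U_h=R_h(NM_h)^\alpha$. Then $T_h\le U_h$, and $U_{h+1}\ge4U_h$ by (d) and $\alpha\ge1-\alpha$. So the terms $T_h$ with $U_h\le\Gamma$ add up to at most $4\Gamma/3$. If there are other levels, let $h_0$ be the first. For $h\ge h_0$ we have $R_h\ell_h^\alpha\le\Gamma<U_{h_0}$, hence $\ell_h<NM_{h_0}$ and
\[
T_h\le\Gamma\,(M_{h_0}/M_h)^{1-\alpha}\le4^{h_0-h}\,\Gamma .
\]
These terms also add up to at most $4\Gamma/3$. Consequently
\[
f(A,x)-a_H|A|\ge\Big(\sqrt2-1-\frac{32\tau}{3}\Big)\Gamma=\Big(\sqrt2-1-\frac{16}{45}\Big)\Gamma>0 . \qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
There are absolute constants $C_0,c_0>0$ with the following property. Let $\alpha\in[1/2,1)$ and $m\ge C_0/(1-\alpha)$. For arbitrarily large $\ell$, there is an economy in $\R^m$ with households $y_1,\dots,y_\ell$ of demand $1/\ell$ and factories $x_0,x_1,\dots,x_\ell$ such that
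\[
0.99\le\|y_j-x_0\|\le1\quad\text{and}\quad\|y_j-x_j\|\le2\ell^{-c_0(1-\alpha)}\qquad\text{for }j=1,\dots,\ell,
\]
and the only optimal assignment map sends every household to $x_0$. In particular, $\Lambda_\alpha(m)=\infty$.
\end{theorem}

\begin{proof}
By (\ref{N}), $\log N\le(\log2000)/(1-\alpha)$. So $d=m-1$ satisfies (\ref{dim}) for a suitable absolute $C_0$. Put households of unit demand at the points $y_j$ of $B_H$, so that $\ell=M_H\ge4^H$. Put factories at $x_0=0$ and $x_j=(y_j,2)$.

Sending everybody to $x_0$ costs $a_H\ell$. Under any assignment map, $x_0$ spends at least $a_H$ per client, by (b). Every other active factory spends strictly more than $a_H$ per client, by Proposition \ref{local}. Hence every other assignment map costs more than $a_H\ell$.

Now divide the demands by $\ell$ and the lengths by $R_H$. The bounds on $\|y_j-x_0\|$ follow from (a). Since $\ell\le N^H$, we have $\|y_j-x_j\|=2q^{-H}\le2\ell^{-c_0(1-\alpha)}$ with $c_0=\log q/\log2000$.
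\end{proof}

We have not tried to optimize the constants, and the proof gives $C_0$ of the order of $10^{33}$. Combining the theorem with (\ref{known}) shows how much room is left in the bound from marginal analysis.

\begin{corollary}
Let $\alpha\in[1/2,1)$ and $m\ge C_0/(1-\alpha)$. For infinitely many $\ell$, the supremum of the remoteness over optimal assignment maps of economies in $\R^m$ with $\ell$ households lies between $\frac13\ell^{c_0(1-\alpha)}$ and $2\ell^{1-\alpha}$.
\end{corollary}

\section{Exclusion of Remote Factories via Cross Sections}

In this section we show that economies like those of Theorem \ref{main} cannot exist in low dimension. We cut the tree of a remote factory along a family of cross sections that approach the competing factories. For the tree to resist those competitors, its cost up to a cross section must grow quickly. The dimension limits how quickly it can grow.

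Let $\alpha\in[0,1)$, and put
\[
\nu=\max\{2,\,m(1-\alpha)\},\qquad \kappa=\max_{0\le u\le1}\big(u^{1-\alpha}-u\big)<1 .
\]
Fix $\epsilon\in(0,1/2)$ and $t^*>2$, and set
\[
L=\frac{t^*+1}{\epsilon},\qquad \omega=\min\Big\{\frac1L,\frac{e^{-t^*}}3\Big\}.
\]
In the next two lemmas, $S$ is an optimal assignment map and $i$ is an active factory with
\begin{equation}\label{remote}
\Lambda(S,i)\ge\omega^{-2}.
\end{equation}

We first localize. Fix an optimal tree for each factory, and let $D(p)=\min_{s\ne i}\|p-x_s\|$. Let $p_0$ maximize $D(p)-\omega\|p-x_i\|$ on the tree of factory $i$. The maximum is at least $D(x_i)>0$. By translating and rescaling lengths and demands, we may assume that
\[
p_0=0,\qquad D(0)=1,\qquad\theta(0)=1 .
\]
Then $\|x_i\|\le1/\omega$, and $D(p)\le1+\omega\|p\|$ on the tree. In the ball $\|p\|\le L$ we therefore have $D\le2$ on the tree. By (\ref{remote}), we have $D\le\omega^2(L+1/\omega)\le2\omega$ at the clients in this ball.

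From now on we consider only the clients whose routes pass through $0$, and we start these routes at $0$. Define
\[
\psi(p)=\epsilon\|p\|-\log D(p).
\]
Then $\psi(0)=0$, while $\psi>t^*$ at the points of the tree with $\|p\|=L$ and at the clients with $\|y_j\|\le L$. So for $0\le t\le t^*$, the route $\gamma_j$ has a first point $p_j(t)$ at which $\psi=t$. It reaches this point before leaving the ball and before meeting any client. The points $p_j(t)$ form the \textit{cross section} $\Sigma_t$. Routes that share a point coincide up to that point, so each route meets $\Sigma_t$ exactly once and $\sum_{p\in\Sigma_t}\theta(p)=1$. On $\Sigma_t$ we have $e^{-t}\le D\le2$. Set
\[
F(t)=\sum_jn_j\int_0^{p_j(t)}\theta^{\alpha-1}\,ds,\qquad
W(t)=\sum_{p\in\Sigma_t}\theta(p)^\alpha D(p),
\]
where the integrals are taken along the routes. By (\ref{routes}), $F(t)$ is the cost of the tree between $0$ and $\Sigma_t$.

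The function $F$ is nondecreasing. Along a route, up to $\Sigma_{t^*}$, the slope of $\psi$ is at most $\epsilon+1/D\le(1+2\epsilon)/D$. Hence the length of the route up to $p_j(t)$ has derivative at least $D(p_j(t))/(1+2\epsilon)$ for almost every $t$, and
\begin{equation}\label{coarea}
W(t)\le(1+2\epsilon)F'(t)\quad\text{for almost every }t .
\end{equation}

Both lemmas rest on one exchange. Delete the tree between $0$ and $\Sigma_t$, and lower the flow from $x_i$ to $0$ by one. This saves at least $F(t)$. By optimality,
\begin{equation}\label{exchange}
\begin{gathered}
\text{any way of delivering }\theta(p)\text{ to each }p\in\Sigma_t\text{ from the other factories}\\
\text{adds at least }F(t)\text{ to the cost of the remaining path.}
\end{gathered}
\end{equation}

\begin{lemma}\label{grow}
If $t,\Delta>0$ and $t+\Delta\le t^*$, then
\[
F(t)\le e^{-\Delta}W(t)+(\kappa+2\epsilon)\big(F(t+\Delta)-F(t)\big).
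\]
\end{lemma}

\begin{proof}
For each $p\in\Sigma_t$, choose a route $\gamma_j$ through $p$ and let $p'=p_j(t+\Delta)$. Send the mass $\theta(p)$ straight to $p'$ from the nearest other factory, and then backwards along the route to $p$. The arcs from $p$ to $p'$ are disjoint for different $p$. On such an arc the flow $\theta$ becomes a reversed flow $\theta(p)-\theta$. With $u=\theta/\theta(p)\in(0,1]$, the cost per unit length rises by at most
\[
\theta(p)^\alpha(1-u^\alpha)\le\kappa\,\theta(p)^\alpha u^{\alpha-1}=\kappa\,\theta(p)\,\theta^{\alpha-1}.
\]
If the arc has length $l$, the definition of $\psi$ and $D(p')\le2$ give
\[
e^{-\Delta}D(p)\ge e^{-\epsilon l}D(p')\ge D(p')-2\epsilon l .
\]
Moreover $\theta(p)^\alpha l\le\theta(p)\int_p^{p'}\theta^{\alpha-1}ds$. So the cost added for $p$ is at most
\[
e^{-\Delta}\theta(p)^\alpha D(p)+(\kappa+2\epsilon)\,\theta(p)\int_p^{p'}\theta^{\alpha-1}\,ds .
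\]
Average over the choice of $j$ with weights $n_j/\theta(p)$, sum over $p$, and apply (\ref{exchange}).
\end{proof}

The opposite estimate uses a competitor built on a grid to obtain a superlinear differential inequality. Cherkashin, Prozorov and Teplitskaya \cite{CPT} argue in this way to bound the length of a Steiner tree in a ball without terminals.

\begin{lemma}\label{ceiling}
There is a constant $C_1$, depending only on $\alpha$ and $m$, such that $F(t)\le C_1L^\nu e^{(\nu-1)t}$ for $0<t\le t^*-1$.
\end{lemma}

\begin{proof}
Let $\xi\in(0,1]$ and $0<t\le t^*$. Sort the points of $\Sigma_t$ into the classes $r<D(p)\le2r$, where $r=1,\frac12,\frac14,\dots$ and $r\ge e^{-t}/2$. The class $r$ lies in the ball of radius $L$. So it splits into at most $(C_mL/(\xi r))^m$ groups of diameter at most $\xi r$, where $C_m\ge1$ depends only on $m$.

Send the total mass of each group to one of its points from the nearest other factory, and distribute it from there along segments. The second stage costs at most $\xi W(t)$ in all. The masses of the groups add up to at most one, so by H\"older's inequality the first stage costs at most $2r(C_mL/(\xi r))^\nu$ for the class $r$. Summing over $r$ and using (\ref{exchange}), we get
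\begin{equation}\label{grid}
F(t)\le\xi W(t)+\xi^{-\nu}C_2L^\nu e^{(\nu-1)t},
\end{equation}
where $C_2$ depends only on $\alpha$ and $m$.

Fix $t\le t^*-1$, put $\Theta=2C_2L^\nu e^{(\nu-1)(t+1)}$, and suppose that $F(t)>\Theta$. At each point of $[t,t+1]$, apply (\ref{grid}) with $\xi=(\Theta/F)^{1/\nu}$. This gives $F\le2\xi W$, and so $F\le4\xi F'$ almost everywhere by (\ref{coarea}). Equivalently,
\[
-\big(F^{-1/\nu}\big)'\ge\frac{\Theta^{-1/\nu}}{4\nu}\quad\text{almost everywhere on }[t,t+1].
\]
As $F^{-1/\nu}$ is positive and nonincreasing, integration yields $F(t)\le(4\nu)^\nu\Theta$.
\end{proof}

\begin{theorem}\label{low}
Let $\alpha\in[0,1)$ and suppose that
\begin{equation}\label{condition}
\nu\kappa^{1/\nu}<1+\kappa .
\end{equation}
Then $\Lambda_\alpha(m)<\infty$.
\end{theorem}

\begin{proof}
There is a $\Delta>0$ with $(\nu-1)e^{-\Delta}+\kappa e^{(\nu-1)\Delta}<1+\kappa$. Indeed, if $\kappa>0$, the choice $e^{-\Delta}=\kappa^{1/\nu}$ turns this into (\ref{condition}), and if $\kappa=0$ any large $\Delta$ will do. By continuity we can fix $\beta>\nu-1$ and $\epsilon\in(0,1/2)$ such that, with $\kappa'=\kappa+2\epsilon$,
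\[
c:=1+\kappa'-(1+2\epsilon)\beta e^{-\Delta}-\kappa'e^{\beta\Delta}>0 .
\]
These choices depend only on $\alpha$ and $m$. Let $t^*\ge\Delta+3$, and suppose that some optimal assignment map satisfies (\ref{remote}). We show that this is impossible when $t^*$ is large.

Put $t_1=t^*-1-\Delta$. By Lemma \ref{grow} and (\ref{coarea}),
\begin{equation}\label{delay}
(1+\kappa')F(t)\le(1+2\epsilon)e^{-\Delta}F'(t)+\kappa'F(t+\Delta)
\end{equation}
for almost every $t\in(0,t_1)$. Let $I=\int_0^{t_1}F(t)e^{-\beta t}dt$. Since $F$ is nonnegative and nondecreasing,
\begin{align*}
\int_0^{t_1}F'(t)e^{-\beta t}\,dt&\le\beta I+F(t^*-1)e^{-\beta t_1},\\
\int_0^{t_1}F(t+\Delta)e^{-\beta t}\,dt&\le e^{\beta\Delta}\big(I+\Delta F(t^*-1)e^{-\beta t_1}\big).
\end{align*}
Multiply (\ref{delay}) by $e^{-\beta t}$, integrate, and use Lemma \ref{ceiling}. We obtain
\begin{equation}\label{small}
cI\le C_3(t^*+1)^\nu e^{(\nu-1-\beta)t^*},
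\end{equation}
where $C_3$ depends only on $\alpha$ and $m$.

On the other hand, $D\ge3/4$ and hence $\psi<1$ on the ball $\|p\|\le1/4$. As $\theta\le1$ along the routes, $F(1)\ge1/4$ and $I\ge e^{-2\beta}/4$. This contradicts (\ref{small}) for some $t^*$ depending only on $\alpha$ and $m$. For that $t^*$ we conclude that $\Lambda_\alpha(m)\le\omega^{-2}$.
\end{proof}

The next corollary is the resulting rule for closing factories. It holds for any demands and any number of households and factories.

\begin{corollary}\label{rule}
Let $\alpha\in[0,1)$, and suppose that $m\le2/(1-\alpha)$, or $m\le3$, or $\alpha\le m^{-m}$. Then $\Lambda_\alpha(m)<\infty$. Thus a factory $i$ with
\[
\|y_j-x_i\|>\Lambda_\alpha(m)\min_{s\ne i}\|y_j-x_s\|\quad\text{for every household }j
\]
is idle under every optimal assignment map.
\end{corollary}

\begin{proof}
If $\nu=2$, then (\ref{condition}) reads $2\sqrt\kappa<1+\kappa$, which holds as $\kappa<1$. So assume that $\nu=m(1-\alpha)>2$. It suffices to show that $\kappa\nu^\nu\le1$.

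Since $u^{1-\alpha}\le\alpha+(1-\alpha)u$, we have $\kappa\le\alpha$. This settles the case $\alpha\le m^{-m}$.

It remains to treat $m=3$, where $\nu=3-x$ with $x=3\alpha\in[0,1)$. From $u^{1-\alpha}-u\le\alpha u^{1-\alpha}\log(1/u)$ we get $\kappa\le\alpha/(e(1-\alpha))=x/(e\nu)$. The function $(\nu-1)\log\nu$ is convex on $[2,3]$, so $\nu^{\nu-1}\le9(2/9)^x$. Hence
\[
\kappa\nu^\nu\le\frac{9x}{e}\Big(\frac29\Big)^x\le\frac{9}{e^2\log(9/2)}<1 . \qedhere
\]
\end{proof}

Since $\Lambda_\alpha(m)$ is nondecreasing in $m$, Theorem \ref{main} and Corollary \ref{rule} answer Problem \ref{problem} for $\alpha\ge1/2$, up to an absolute factor in the dimension.

\begin{corollary}
For $\alpha\in[1/2,1)$ there is an integer $m^*(\alpha)$ such that $\Lambda_\alpha(m)$ is finite exactly when $m<m^*(\alpha)$, and
\[
\frac{2}{1-\alpha}<m^*(\alpha)\le\Big\lceil\frac{C_0}{1-\alpha}\Big\rceil .
\]
\end{corollary}

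The dependence on the economy of scale is not monotone. In a fixed dimension $m\ge2C_0$, remoteness is bounded for $\alpha\le m^{-m}$, unbounded for $1/2\le\alpha\le1-C_0/m$, and bounded again for $\alpha\ge1-2/m$.

\section{Conclusion}

This paper examines whether ratios of distances alone can identify idle factories in the ramified optimal allocation problem. They can when there are two factories, and they can for any number of factories when $m\le\max\{3,2/(1-\alpha)\}$. For $\alpha\ge1/2$, no fixed ratio suffices once $m\ge C_0/(1-\alpha)$. In that range, an exclusion rule based on the ratio to the nearest competitor must also take account of other data, such as the demands or the width of the economy used by Xia and Xu.

Two questions remain. The first is whether $\Lambda_\alpha(m)$ is infinite for large $m$ when $0<\alpha<1/2$. Our construction does not reach this range, because Lemma \ref{decouple} fails there: two equal households in orthogonal directions gain from a common trunk as soon as $2^\alpha<\sqrt2$. The second is whether $(1-\alpha)m^*(\alpha)$ has a limit as $\alpha\to1$, and what that limit is.

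\begin{thebibliography}{99}

\bibitem{assouad} Assouad, P.: Plongements lipschitziens dans $\R^n$. \textit{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{ball} Ball, K.: An elementary introduction to modern convex geometry. In \textit{Flavors of Geometry}, MSRI Publ. 31, Cambridge University Press, 1997, 1--58.

\bibitem{book} Bernot, M., Caselles, V. and Morel, J.-M.: \textit{Optimal Transportation Networks: Models and Theory}. Lecture Notes in Math. 1955, Springer, 2009.

\bibitem{CPT} Cherkashin, D., Prozorov, P. and Teplitskaya, Y.: Universal Ahlfors--David regularity of Steiner trees. arXiv:2602.11294.

\bibitem{gilbert} Gilbert, E. N.: Minimum cost communication networks. \textit{Bell System Tech. J.} 46 (1967), 2209--2227.

\bibitem{JL} Johnson, W. B. and Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. \textit{Contemp. Math.} 26 (1984), 189--206.

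\bibitem{kirsz} Kirszbraun, M. D.: \"Uber die zusammenziehende und Lipschitzsche Transformationen. \textit{Fund. Math.} 22 (1934), 77--108.

\bibitem{msm} Maddalena, F., Solimini, S. and Morel, J.-M.: A variational model of irrigation patterns. \textit{Interfaces Free Bound.} 5 (2003), 391--415.

\bibitem{PST} Paolini, E., Stepanov, E. and Teplitskaya, Y.: An example of an infinite Steiner tree connecting an uncountable set. \textit{Adv. Calc. Var.} 8 (2015), 267--290.

\bibitem{PP} Pegon, P. and Petrache, M.: Optimal quantization with branched optimal transport distances. arXiv:2309.08677.

\bibitem{RW} Rubinstein, J. H. and Weng, J. F.: Compression theorems and Steiner ratios on spheres. \textit{J. Comb. Optim.} 1 (1997), 67--78.

\bibitem{santa} Santambrogio, F.: Optimal channel networks, landscape function and branched transport. \textit{Interfaces Free Bound.} 9 (2007), 149--169.

\bibitem{xia} Xia, Q.: Optimal paths related to transport problems. \textit{Commun. Contemp. Math.} 5 (2003), 251--279.

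\bibitem{XX} Xia, Q. and Xu, S.: On the ramified optimal allocation problem. \textit{Netw. Heterog. Media} 8 (2013), 591--624; arXiv:1103.0571.

\bibitem{payoff} Xia, Q. and Xu, S.: Ramified optimal transportation with payoff on the boundary. arXiv:2009.07812.

\end{thebibliography}

\end{document}
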